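# Losing perspective and gaining leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxations of the disjunction $x\in\{0\}\cup[\ell,u]$, with a binary indicator and a convex cost, can be compared by volume. We ask how much branch-and-bound work a given volume stands for. We consider $n$ such activities, linked by a fixed number of linear constraints, with random linear and fixed costs, and with an arbitrary convex formulation for each activity.

Under a condition at the ends of the operating ranges, which cannot be dropped, we determine the logarithm of the size of the smallest tree, up to constant factors and an additive $O(\log n)$. It is a weak-type version of the total volume by which the relaxations exceed the perspective relaxations, and it agrees with that volume up to a logarithmic factor. The lower bound holds for every kind of branching on the indicators. For $f(x):=x^p$ and the relaxations $yz^q\ge x^p$, with excess volumes $V_1\ge\dots\ge V_n$, the logarithm has order $\max_j jV_j$. The root gap has order $\sum_j V_j^2$, and it can rank two formulations the wrong way round.

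**Keywords:** mixed-integer nonlinear optimization · volume · perspective · relaxation · branch-and-bound · random instances

## Introduction

**Background.** Consider an activity that is either off, or runs at a level $x\in[\ell,u]$ at a convex cost $f(x)$. With an indicator $z$, the convex hull is given by the perspective inequality $y\ge zf(x/z)$ (see [6, 7]). Weaker inequalities are often easier for a solver. Following the proposal of [10] to compare relaxations by volume, Lee, Skipper and Speakman [11] computed the volume that is given up by the naïve inequality $y\ge f(x)$, and, for $f(x):=x^p$, by $yz^q\ge x^p$. They suggested applying the perspective first to the activities with the largest excess volume. Piecewise-linear under-estimators were treated in [12], and multivariate costs in [15, 16].

The evidence in [11] that volume predicts performance is experimental and concerns the root bound (see also [14]). We know of no theorem connecting these volumes with the size of a branch-and-bound tree.

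For random binary *linear* programs with $m$ constraints, tree size has been bounded through the root gap. Polynomial bounds for fixed $m$ were proved in [4], and [1] showed, for logconcave data, that a gap of at most $g$ gives a tree of size $n^{O(m)}e^{O(\sqrt{ng})}$. These are upper bounds only. There are also constructed instances on which a stronger relaxation gives a larger tree under particular branching rules [2, 13].

**Our contribution and organization.** Let $V$ be the total excess volume of the $n$ formulations in a model. Let $T$ be the least number of leaves in a tree that branches on split disjunctions, and let $N\le T$ be the least number when arbitrary disjunctions on the indicators are allowed. We define a *weak volume* $W$, with $W\le12V$ and $V=O((W+1)\log n)$, and we prove that with high probability
$$
cW-C\ln n\ \le\ \ln N\ \le\ \ln T\ \le\ CW+C\ln n .
$$

In §1, we define the formulations, the random instances and $W$. In §2, we price the linking constraints. In §3 and §4, we prove the lower and upper bounds. In §5, we treat the power relaxations of [11]. For these, ranking by volume is optimal, up to a constant factor in the exponent, both as a branching order and as a rule for where to apply the perspective. We also exhibit a model with root gap tending to zero that needs $\exp(\Theta(n^{1/3}))$ leaves, and one with root gap tending to infinity that needs only polynomially many. In §6, we show that $\Theta(\sqrt{n/\log n})$ preselected perspective cuts per quadratic activity are necessary and sufficient for a polynomial tree. We also show that neither the split disjunctions nor the condition at the ends can be removed from the upper bound. In §7, we comment on the scope of the results.

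Several of our tools have precedents. Counting nodes by reduced costs comes from [1, 4]. Showing that an average of integer points beats the optimum is a standard route to lower bounds (see [5]), and we combine it with the entropy argument for convex events of [3]. Our general branching order is a variant of the ratio rule of [9].

**Notation and simple but useful facts.** Vectors are boldface, a prime denotes transpose, and $\mathbf e$ is the all-ones vector. We write $\langle z\rangle:=\min\{z,1-z\}$, and $|\cdot|$ for length, area or cardinality.

We fix an integer $m\ge1$, a number $K\ge1$, and a density $\rho$. The positive constants $c,C,C_0,\dots$ depend only on these (and on $p$ in §5), and $c,C$ may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$. *With high probability* (w.h.p.) means with probability at least $1-C/n$, so we may assume that $n$ is large.

**Lemma 1.** *Let $s$ be continuous and concave on $[0,1]$, with $s(0)=s(1)=0$ and maximum $\sigma$. Then $s(z)/z$ and $s(1-z)/z$ are nonincreasing, $s(z)\ge\sigma\langle z\rangle$, and $\sigma/6\le\int_0^1zs(z)\,dz\le\sigma/2$.*

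The lower bounds hold because $s$ lies above the tent with apex at its maximum. We also use the following form of the Chernoff bounds.

**Lemma 2.** *If $X$ is a sum of independent random variables with values in $[0,A]$, then each of the events $X>2\mathbb EX+A\tau$ and $X<\frac12\mathbb EX-A\tau$ has probability at most $e^{-\tau}$.*

We always take $\tau:=C\ln n$, so that w.h.p. the bounds hold for $n^{O(m)}$ sums simultaneously.

## 1 Our sets and our trees

### 1.1 Definitions

Let $f$ be convex and differentiable on $[\ell,u]$, where $0\le\ell<u$. A *formulation* is a continuous convex function $F$ on the triangle $\{(x,z):\ell z\le x\le uz,\ 0\le z\le1\}$, with $F(0,0)=0$ and $F(x,1)=f(x)$. Its relaxation consists of the points $(x,y,z)$ over the triangle with $y\ge F(x,z)$, capped as in [11] by the perspective of the secant of $f$. The cap plays no role in minimization.

The *gap* of $F$ at level $w\in[\ell,u]$ is
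$$
G(w,z):=zf(w)-F(zw,z).
$$
It is concave in $z$ and vanishes at $z=0$ and $z=1$. Substituting $x=zw$, we see that the volume of the relaxation exceeds that of the perspective relaxation by
$$
V(F):=\int_\ell^u\int_0^1zG(w,z)\,dz\,dw .
$$

The *perspective cut* [6] at $\bar w$ is $y\ge zf(\bar w)+f'(\bar w)(x-\bar wz)$. Its *depth* at $z$ is
$$
D(\bar w,z):=\max_{\ell z\le x\le uz}\big\{zf(\bar w)+f'(\bar w)(x-\bar wz)-F(x,z)\big\}.
$$
We call $F$ *tame* if, for $\bar w\in\{\ell,u\}$ and every $z\in(0,1)$,
$$
\big|\{w\in[\ell,u]:\ G(w,z)\ge D(\bar w,z)/K\}\big|\ \ge\ 1/K .
$$
Suppose that $u-\ell\ge1/K$. Then $F$ is tame if it implies the cuts at $\ell$ and $u$, so two linear inequalities make any formulation tame. Because $D(\bar w,z)\le\max_wG(w,z)$, it is also tame if, for each $z$, the gap varies with $w$ by a factor of at most $K$.

### 1.2 Instances and trees

We have $n$ activities, with data $f_i,\ell_i,u_i$, formulations $F_i$, and gaps $G_i$. For $\mathbf z\in[0,1]^n$, let
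$$
v(\mathbf z):=\min\Big\{\sum_i\big(F_i(x_i,z_i)+d_ix_i+\phi_iz_i\big)\ :\ \sum_i\mathbf a_ix_i\ge\mathbf b,\ \ \ell_iz_i\le x_i\le u_iz_i\Big\},
$$
where $\mathbf a_i,\mathbf b\in\mathbb R^m$. We call $\mathbf z$ *feasible* if $v(\mathbf z)<\infty$. The optimal value $\mathrm{OPT}:=\min_{\{0,1\}^n}v$ does not depend on the formulations. The *root gap* is $\mathrm{OPT}-\min_{[0,1]^n}v$. For $m=1$ and quadratic $f_i$, this is the knapsack-covering model of [11], with a linear term added.

Throughout, we assume the following.

- **(A1)** $0\le\ell_i$ and $\ell_i+1/K\le u_i\le K$. Each $f_i$ is twice continuously differentiable, with $|f_i|,|f_i'|\le K$ and $1/K\le f_i''\le K$. Also, $G_i\le K$.
- **(A2)** $\|\mathbf a_i\|\le K$ and $\sum_i\mathbf a_i\mathbf a_i'\succeq(n/K)\mathbf I$. Some $\bar{\mathbf x}\in\prod_i[0,u_i]$ has $\sum_i\mathbf a_i\bar x_i\ge\mathbf b+(n/K)\mathbf e$.
- **(A3)** The pairs $(d_i,\phi_i)$ are independent, with a continuous density $\rho$ on $\mathbb R^2$ such that $0<\rho(d,\phi)\le K(1+|d|+|\phi|)^{-5}$. All other data, including the formulations, are deterministic.

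For example, the costs may be Gaussian.

A *certificate* is a family of convex subsets of $[0,1]^n$ that covers the feasible 0/1 vectors, with $v\ge\mathrm{OPT}$ on each member. Let $N$ be the least size of a certificate. The leaves of any completed branch-and-bound tree form a certificate, whatever disjunctions and valid cuts in $\mathbf z$ it uses.

Let $T$ be the least number of leaves of a completed tree that branches on splits $\mathbf h'\mathbf z\le h_0\ \vee\ \mathbf h'\mathbf z\ge h_0+1$, with $(\mathbf h,h_0)$ integral. Let $T_{\rm var}$ be the same for branching on single variables. Then $N\le T\le T_{\rm var}$.

### 1.3 Volume and weak volume

Let $V_i:=V(F_i)$ and $V:=\sum_iV_i$. The *weak volume* is
$$
W:=\sup_{0<t\le1}\ t\sum_i\big|\{(w,z)\in[\ell_i,u_i]\times(0,1):\ G_i(w,z)\ge t\langle z\rangle\}\big| .
$$
Roughly, $V$ adds up gaps of all thicknesses, while $W$ keeps only the thickness that contributes most.

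**Proposition 3.** *We have $W\le12V$ and $V\le\frac W2\big(K+\ln(Kn/W)\big)$, where the last expression is $0$ if $W=0$.*

*Proof.* Fix $i$ and $w$, and let $\sigma:=\max_zG_i(w,z)$. The set of $z$ with $G_i(w,z)\ge t\langle z\rangle$ has length at most $2\sigma/t$. With Lemma 1, this gives the first inequality.

By Lemma 1, the same set has length 1 when $\sigma\ge t$. So the total length of $\{(i,w):\sigma\ge t\}$ is at most $\min\{Kn,W/t\}$ for $t\le1$, at most $W$ for $1\le t\le K$, and zero for $t>K$. Its integral over $t$ is at least $2V$, again by Lemma 1. Because $W\le Kn$, integrating the bounds gives the second inequality. ∎

## 2 Pricing the linking constraints

Fix $\boldsymbol\lambda\in\mathbb R^m_+$. Activity $i$ sees the price $\pi_i:=\boldsymbol\lambda'\mathbf a_i-d_i$. Let $w_i$ minimize $f_i(w)-\pi_iw$ on $[\ell_i,u_i]$. We define the *reduced costs* and the Lagrangian bound by
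$$
r_i:=\phi_i+f_i(w_i)-\pi_iw_i,\qquad L:=\boldsymbol\lambda'\mathbf b+\sum_i\min\{0,r_i\}.
$$
Let $z_i^\circ:=1$ if $r_i<0$, and $z_i^\circ:=0$ otherwise. For any $\mathbf z\in[0,1]^n$, we write $\xi_i:=|z_i-z_i^\circ|$. This is an affine function of $z_i$, and $r_iz_i=\min\{0,r_i\}+|r_i|\xi_i$.

The *sag* of activity $i$ is
$$
\begin{aligned}
s_i(z;\pi_i)&:=z\big(f_i(w_i)-\pi_iw_i\big)-\min_x\big(F_i(x,z)-\pi_ix\big)\\
&=\max_w\Big\{G_i(w,z)-z\big(f_i(w)-f_i(w_i)-\pi_i(w-w_i)\big)\Big\}.
\end{aligned}\tag{1}
$$
As a function of $z$, it satisfies the hypotheses of Lemma 1. It is at most $\max_wG_i(w,z)$, so its maximum $\sigma_i=\sigma_i(\pi_i)$ is at most $K$. Dualizing the linking constraints gives
$$
v(\mathbf z)\ \ge\ L+\sum_i\big(|r_i|\xi_i-s_i(z_i;\pi_i)\big).\tag{2}
$$
In particular, $L\le\mathrm{OPT}$.

The map $(d_i,\phi_i)\mapsto(\pi_i,r_i)$ preserves area. So (A1)–(A3) immediately give the following.

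**Lemma 4.** *Let $\boldsymbol\lambda$ be deterministic, with $\|\boldsymbol\lambda\|$ bounded by a constant. The density of $(\pi_i,r_i)$ and the density of $\pi_i$ are at most $C/(1+\pi^2)$, and the density of $r_i$ is at most $C$. The density of $(\pi_i,r_i)$ is at least $c$ on $\{|\pi|\le K+1,\ |r|\le2\}$.*

Next, we prove a partial converse of (2). Changing some indicators disturbs the linking constraints. Many activities run strictly inside their ranges, and they can absorb the disturbance at second-order cost.

**Lemma 5.** *There are a constant $C_0$ and a deterministic set $\Lambda\subset\mathbb R^m_+$ of $O(n^{2m})$ vectors of bounded norm, such that w.h.p. some $\boldsymbol\lambda\in\Lambda$ has the following property. If $\mathbf z\in[0,1]^n$ has $\sum_i\xi_i\le n/C_0$, and $\xi_i=0$ whenever $|r_i|>1$, then*
$$
v(\mathbf z)\ \le\ L+\sum_i\big(|r_i|\xi_i-G_i(w_i,z_i)\big)+\frac{C_0}n\Big(1+\sum_i\xi_i\Big)^2.\tag{3}
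$$
*In particular, $\mathrm{OPT}\le L+\Gamma$, where $\Gamma:=C_0/n$.*

*Proof.* Consider the continuous relaxation in which every activity has its perspective formulation. By (A2), the point $(\bar x_i,\bar x_i/u_i)_i$ satisfies the linking constraints strictly. So there is an optimal solution $(\mathbf x^*,\mathbf z^*)$ with a multiplier $\boldsymbol\lambda^*\ge\mathbf 0$.

The objective is at most $K\sum_i(1+|d_i|+|\phi_i|)$ in absolute value, which is at most $Cn$ w.h.p., by Chebyshev's inequality. Evaluating the Lagrangian at the strictly feasible point gives $\|\boldsymbol\lambda^*\|_1\le C_1$. Let $\Lambda$ be the set of vectors in $n^{-2}\mathbb Z^m_+$ with 1-norm at most $C_1$, and round $\boldsymbol\lambda^*$ down to $\boldsymbol\lambda\in\Lambda$. Put $\mathbf b^*:=\sum_i\mathbf a_ix_i^*\ge\mathbf b$. Complementary slackness gives $\boldsymbol\lambda'\mathbf b^*=\boldsymbol\lambda'\mathbf b$.

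Because $(\mathbf x^*,\mathbf z^*)$ minimizes the Lagrangian, $x_i^*=z_i^*w_i(\boldsymbol\lambda^*)$, and $z_i^*=z_i^\circ(\boldsymbol\lambda^*)$ whenever $r_i(\boldsymbol\lambda^*)\ne0$. Both $w_i$ and $r_i$ are $C$-Lipschitz in the multiplier. So, at $\boldsymbol\lambda$, we have $z_i^\circ=z_i^*$ unless $|r_i|\le Cn^{-2}$. For a fixed member of $\Lambda$, the probability that there are $2m+1$ such indices is at most $(C/n)^{2m+1}$. Hence, w.h.p.,
$$
\Big\|\mathbf b^*-\sum_i\mathbf a_iz_i^\circ w_i\Big\|\le C .
$$

Let $E$ be the set of $i$ with $r_i<-1$ and with $w_i$ at distance at least $1/(4K)$ from both $\ell_i$ and $u_i$. For a fixed member of $\Lambda$, each $i$ lies in $E$ independently with probability at least $c$, by Lemma 4. By (A2) and Hoeffding's inequality applied to the entries, w.h.p. $\mathbf H:=\sum_{i\in E}\mathbf a_i\mathbf a_i'\succeq cn\mathbf I$ for all members of $\Lambda$.

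Given $\mathbf z$, let $\mathbf g:=\mathbf b^*-\sum_i\mathbf a_iz_iw_i$, so that $\|\mathbf g\|\le C(1+\sum_i\xi_i)$. Put $x_i:=z_iw_i+\eta_i$, where $\eta_i:=\mathbf a_i'\mathbf H^{-1}\mathbf g$ for $i\in E$, and $\eta_i:=0$ otherwise. Then $\sum_i\mathbf a_ix_i=\mathbf b^*$. For $i\in E$ we have $z_i=1$, and $|\eta_i|\le1/(4K)$ if $C_0$ and $n$ are large. So $\mathbf x$ is feasible, and its cost is
$$
\boldsymbol\lambda'\mathbf b+\sum_i\big(F_i(x_i,z_i)-\pi_ix_i+\phi_iz_i\big).
$$
Because $f_i'(w_i)=\pi_i$ on $E$, the $i$th term is at most $r_iz_i-G_i(w_i,z_i)+K\eta_i^2/2$. Finally, $\sum_i\eta_i^2=\mathbf g'\mathbf H^{-1}\mathbf g\le C\|\mathbf g\|^2/n$. ∎

From now on, we compute each expectation for a fixed member of $\Lambda$, and we apply Lemma 2 to all members at once. The resulting bounds then hold for the random $\boldsymbol\lambda$ of Lemma 5.

## 3 The lower bound

**Theorem 6.** *For arbitrary formulations, w.h.p., $\ln N\ge cW-C\ln n$.*

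*Proof.* We flip, at random, some indicators with small reduced costs. We show that a convex set containing the outcome with substantial probability must also contain a point with $v<\mathrm{OPT}$.

Let $\varepsilon\in(0,1)$ be a small constant, fixed below. We may assume that $W/\ln n$ exceeds a large constant depending on $\varepsilon$, because otherwise there is nothing to prove.

Choose $t\in(0,1]$ at which the expression defining $W$ is at least $2W/3$. One of the halves $z\le1/2$ and $z\ge1/2$ contributes at least $W/3$.

- In the first case, let $\alpha_i(w):=|\{z\in(0,\frac12]:G_i(w,z)\ge tz\}|$ and $I:=\{i:0<r_i\le\varepsilon t\}$.
- In the second case, use $G_i(w,1-z)$ in place of $G_i(w,z)$, and let $I:=\{i:-\varepsilon t\le r_i<0\}$.

Either way, $t\sum_i\int\alpha_i(w)\,dw\ge W/3$. Writing $\alpha_i:=\alpha_i(w_i)$, Lemma 1 gives
$$
G_i(w_i,z_i)\ge t\xi_i\qquad\text{whenever }i\in I\text{ and }\xi_i\le\alpha_i.\tag{4}
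$$

Let $M:=\sum_{i\in I}\alpha_i$. By Lemma 4 and the substitution $\pi=f_i'(w)$, we have $c\varepsilon W\le\mathbb EM\le C\varepsilon tn$. So, by Lemma 2, w.h.p.
$$
\max\{1,c\varepsilon W\}\le M\le C_2\varepsilon tn ,
$$
where $C_2$ does not depend on $\varepsilon$. We fix $\varepsilon$ so that $\varepsilon(1+4C_0C_2)<1/8$. Then $M\le n/C_0$.

Now fix the instance. Starting from $\mathbf z^\circ$, flip each coordinate $i\in I$ independently with probability $\alpha_i/2$. By Markov's inequality, with probability at least $1/2$ there are at most $M$ flips, and then the outcome is feasible by Lemma 5. So a smallest certificate has a member $Z$ for which the event
$$
\mathcal A:=\{\text{there are at most }M\text{ flips, and the outcome lies in }Z\}
$$
has probability at least $1/(2N)$. Let $\mathbf z$ be the mean outcome conditional on $\mathcal A$. Then $\mathbf z\in Z$ by convexity, $\xi_i$ is the conditional probability of flipping $i$, and $\sum_i\xi_i\le M$.

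The relative entropy of the conditional law with respect to the original law is $\ln(1/\Pr\mathcal A)$. The original law is a product, so this is at least the sum of the relative entropies of the marginals. The relative entropy of a Bernoulli($\xi$) law with respect to a Bernoulli($a$) law is at least $\xi\ln(\xi/a)-\xi+a$, which is at least $a/7$ when $\xi\notin[a/2,2a]$. Therefore, with $J:=\{i\in I:\xi_i\notin[\alpha_i/4,\alpha_i]\}$,
$$
\ln(2N)\ \ge\ \frac1{14}\sum_{i\in J}\alpha_i .
$$

Suppose that $\sum_{i\in J}\alpha_i\le M/2$. By (4), the indices in $I\setminus J$ give $\sum_iG_i(w_i,z_i)\ge tM/8$. Then (3) yields
$$
v(\mathbf z)\le L+\varepsilon tM-\frac{tM}8+\frac{4C_0M^2}n\le L+tM\Big(\varepsilon+4C_0C_2\varepsilon-\frac18\Big)<L\le\mathrm{OPT},
$$
which contradicts $\mathbf z\in Z$. So $\ln(2N)\ge M/28\ge cW$. ∎

## 4 The upper bound

### 4.1 From gaps to sags

The bound (2) involves sags, while $W$ involves gaps. The next lemma compares the two, and it is the only place where we use tameness. Let $\mu$ be the measure $d\pi/(1+\pi^2)$ on $\mathbb R$.

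**Lemma 7.** *If $F_i$ is tame, then for all $z\in(0,1)$ and $\eta>0$,*
$$
\mu\{\pi:s_i(z;\pi)\ge\eta\}\ \le\ C\,\big|\{w:G_i(w,z)\ge\eta/(4K)\}\big| .
$$

*Proof.* We drop the index $i$, write $G(w):=G(w,z)$, and let $Y$ be the set on the right. Suppose that $s(z;\pi)\ge\eta$.

First, let $\pi=f'(w)$ for some $w\in[\ell,u]$. By (1), there is a $\hat w$ with $G(\hat w)\ge\eta+z(w-\hat w)^2/(2K)$. Because $F$ is convex and $f''\le K$, the function $x\mapsto G(x)-zKx^2/2$ is concave. Using $G(w)\ge0$, we get, for $0\le\theta\le1/(2K^2)$,
$$
G\big(\hat w+\theta(w-\hat w)\big)\ge(1-\theta)G(\hat w)-\frac{zK}2\theta(1-\theta)(w-\hat w)^2\ge(1-\theta)(1-\theta K^2)G(\hat w)\ge\frac\eta4 .
$$
So either $w\in Y$, or $w$ is within distance $2K^2|Q|$ of a component $Q$ of $Y$ of positive length. These $w$ form a set of length at most $(1+4K^2)|Y|$. The corresponding $\pi$ form a set at most $K$ times as long.

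Next, let $\pi>f'(u)$. By (1), $s(z;\pi)\le s(z;f'(u))=D(u,z)$. So $D(u,z)\ge\eta$, and tameness gives $|Y|\ge1/K$. The claim then holds because $\mu$ is finite. The case $\pi<f'(\ell)$ is the same. ∎

Let $\omega_i(t;\pi):=|\{z\in(0,1):s_i(z;\pi)\ge t\langle z\rangle\}|$. When all formulations are tame, integrating Lemma 7 over $z$, with $\eta:=t\langle z\rangle$, gives
$$
\sum_i\int\omega_i(t;\pi)\,d\mu\le\frac{CW}t\qquad(0<t\le1).\tag{5}
$$
We have $\omega_i(t;\pi)=1$ when $\sigma_i(\pi)\ge t$, and $\sigma_i\le K$. Hence
$$
\sum_i\mu\{\sigma_i\ge t\}\le\frac{CW}t\qquad(t>0).\tag{6}
$$

### 4.2 Branching on blocks

A *block system* is a partition of the activities into blocks $B$, with numbers $\gamma_B,\kappa_B\ge0$, satisfying two conditions.

- The sum $\sum_{i\in B}(|r_i|\xi_i-s_i(z_i;\pi_i))$ is always at least $-\gamma_B$, and it is at least $\kappa_B$ when $\sum_{i\in B}\xi_i\ge1$.
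- If $|B|>1$, then $\kappa_B\ge\Gamma$.

Given an order $B_1,\dots,B_k$, we build a tree as follows. A node on which $v\ge\mathrm{OPT}$ is a leaf. At any other node of depth $j<k$, we branch on the split
$$
\sum_{i\in B_{j+1}}\xi_i\le0\quad\vee\quad\sum_{i\in B_{j+1}}\xi_i\ge1 .
$$

**Lemma 8.** *Suppose that $\mathrm{OPT}\le L+\Gamma$.*

*(i) Every node of depth $k$ is a leaf. For each $\beta\in[0,n]$, the number of non-leaves of depth $j$ is at most*
$$
\exp\Big(C_0+\sum_{h\le j}e^{-\beta\kappa_{B_h}}+\beta\sum_{h>j}\gamma_{B_h}\Big).
$$

*(ii) If all $\gamma_B\le K$ and all $\kappa_B\le1$, then for some order, the logarithm of the number of leaves is at most*
$$
C\ln n+\sum_Be^{-n\kappa_B}+2\max_\beta\Phi(\beta),\qquad\text{where }\ \Phi(\beta):=\sum_B\min\{\beta\gamma_B,e^{-\beta\kappa_B}\},
$$
*and $\beta$ ranges over the powers of $2$ in $[1/(6K),n]$.*

*Proof.* (i) A node of depth $j$ is determined by the set $\mathcal X$ of blocks at which the second branch was taken. A block at which the first branch was taken contributes 0 to (2). So a non-leaf satisfies
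$$
\sum_{B\in\mathcal X}\kappa_B<\Gamma+\sum_{h>j}\gamma_{B_h}.
$$
For $j=k$, this forces every block in $\mathcal X$ to be a singleton. The node is then a single 0/1 vector, and hence a leaf. In general, the number of such $\mathcal X$ is at most $\exp(\beta\Gamma+\beta\sum_{h>j}\gamma_{B_h})\prod_{h\le j}(1+e^{-\beta\kappa_{B_h}})$, which gives the bound.

(ii) Let $\beta_B$ solve $\beta\gamma_B=e^{-\beta\kappa_B}$, with $\beta_B:=\infty$ if $\gamma_B=0$. Then $\beta_B\ge1/(3K)$. Order the blocks by increasing $\beta_B$, and at depth $j<k$, use $\beta:=\min\{\beta_{B_{j+1}},n\}$.

If $\beta=\beta_{B_{j+1}}$, the exponent in (i) is $C_0+\Phi(\beta)$. Rounding $\beta$ down to a power of 2 decreases $\Phi$ by a factor of at most 2. Otherwise $\beta=n$, and the exponent is at most $C_0+\sum_Be^{-n\kappa_B}$. Summing over the at most $n$ depths finishes the proof. ∎

**Theorem 9.** *If all formulations are tame, then w.h.p.*
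$$
\ln T\le C(W+\ln n)\qquad\text{and}\qquad\ln T_{\rm var}\le C\big(V\ln(2+n/V)+\ln n\big),
$$
*where $V\ln(2+n/V):=0$ if $V=0$.*

*Proof.* We pool the activities whose sag is small compared with their reduced cost. Let
$$
t_i:=\min\{|r_i|,1\},\qquad\gamma_i:=\max_{z_i}\big(s_i(z_i;\pi_i)-t_i\xi_i/2\big)\in[0,\sigma_i].
$$
Call $i$ *light* if $t_i\ge8\Gamma$ and $\gamma_i\le t_i/16$, and *heavy* otherwise.

*The blocks.* Each heavy $i$ is a block, with $\gamma_B:=\sigma_i$ and $\kappa_B:=t_i$. For each power of two $\tau$, consider the light $i$ with $\tau\le t_i<2\tau$. These have $\gamma_i<\tau/8$. We fill blocks with them one at a time, closing a block as soon as $\gamma_B:=\sum_{i\in B}\gamma_i$ reaches $\tau/8$. Then $\gamma_B\le\tau/4$, and in total $O(\ln n)$ blocks remain unclosed. Because
$$
\sum_{i\in B}\big(|r_i|\xi_i-s_i(z_i;\pi_i)\big)\ge\frac\tau2\sum_{i\in B}\xi_i-\gamma_B,
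$$
we may take $\kappa_B:=\tau/4>\Gamma$. So we have a block system, and Lemma 8(ii) applies.

We have $\sum_Be^{-n\kappa_B}\le\sum_ie^{-nt_i/8}$. The latter sum has mean $O(1)$ by Lemma 4, so it is $O(\ln n)$ w.h.p. It remains to bound $\Phi(\beta)$.

*Reduction to independent terms.* A closed block satisfies $\min\{\beta\gamma_B,e^{-\beta\tau/4}\}\le8\beta\gamma_Be^{-\beta\tau/4}$. Indeed, $8\beta\gamma_B\ge1$ if $\beta\tau\ge1$, and $8e^{-\beta\tau/4}\ge1$ otherwise. Hence $\Phi(\beta)\le C\ln n+\sum_iX_i$, where
$$
X_i:=\begin{cases}8\beta\gamma_ie^{-\beta t_i/8},&i\text{ light};\\ \min\{\beta\sigma_i,e^{-\beta t_i}\},&i\text{ heavy}.\end{cases}
$$
The $X_i$ are independent and lie in $[0,2]$. By Lemma 2, it suffices to show that $\sum_i\mathbb EX_i\le C(W+1)$. By Lemma 4, the law of $(\pi_i,t_i)$ is at most $C\mu\otimes\nu$, where $\nu$ is Lebesgue measure on $(0,1)$ plus a unit mass at 1.

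*Light activities.* Regard the sag as a function $s(\xi)$ of $\xi_i$, and let $\hat\xi$ attain $\gamma_i$, so that $s(\hat\xi)=\gamma_i+t_i\hat\xi/2$. We claim that $s(\xi)\ge t_i\xi/2$ for $0<\xi\le\gamma_i/t_i$, where $\gamma_i/t_i\le1/16$. For $\xi\le\hat\xi$, this follows from Lemma 1. For $\xi>\hat\xi$, the same lemma gives $s(\xi)\ge(1-\xi)s(\hat\xi)\ge\gamma_i/2\ge t_i\xi/2$.

Therefore $\gamma_i\le t_i\,\omega_i(t_i/2;\pi_i)$. By (5), the light activities contribute at most
$$
C\int\beta te^{-\beta t/8}\,\frac Wt\,d\nu(t)\le CW .
$$

*Heavy activities.* The expected number of $i$ with $t_i<8\Gamma$ is $O(1)$. Every other heavy $i$ has $t_i<16\sigma_i$. We have $\nu\{t<16\sigma\}\le32\sigma$ and $\int e^{-\beta t}d\nu\le2/\beta$. So, by (6), these activities contribute at most
$$
C\sum_i\int\min\{\beta\sigma_i^2,1/\beta\}\,d\mu=C\int_0^{1/\beta}2\beta x\sum_i\mu\{\sigma_i\ge x\}\,dx\le CW .
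$$
This proves the bound on $T$.

*Single variables.* For $T_{\rm var}$, we treat every activity as heavy. For $0<\sigma\le K$ and every $\beta>0$,
$$
\int\min\{\beta\sigma,e^{-\beta t}\}\,d\nu(t)\le2\int_0^1\min\{\beta\sigma,e^{-\beta t}\}\,dt\le C\sigma\ln(2+1/\sigma).
$$
Indeed, the second integral is at most $\sigma$ if $\beta\le1$ or $\beta\sigma\ge1$, and at most $\sigma(1+\ln(1/(\beta\sigma)))$ otherwise. By Lemma 1, and Lemma 7 integrated over $\eta$,
$$
\int\sigma_i\,d\mu\le2\int s_i(\tfrac12;\pi)\,d\mu\le C\int G_i(w,\tfrac12)\,dw\le CV_i .
$$
The function $\sigma\ln(2+1/\sigma)$ is concave and increasing, so Jensen's inequality gives $\sum_i\mathbb EX_i\le CV\ln(2+n/V)$. Lemma 2 completes the proof. ∎

We can now return to ordinary volume. Let $R$ be the volume of the product of the $n$ relaxations, divided by the volume of the product of the $n$ perspective relaxations. The volume of a perspective relaxation is one third of the area between $f_i$ and its secant [11], which lies between two constants by (A1). As $V_i\le C$, we have $\ln R\asymp V$. Proposition 3 and Theorems 6 and 9 give the following.

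**Corollary 10.** *If all formulations are tame, then w.h.p.*
$$
n^{-C}R^{\,c/\ln n}\ \le\ N\ \le\ T\ \le\ (nR)^C,\qquad\text{and}\qquad T\le(nN)^C .
$$
*Moreover, w.h.p., $N=2^{\Omega(n)}$ if $V=\Omega(n)$, and $T_{\rm var}=2^{o(n)}$ if $V=o(n)$.*

## 5 Convex power functions

In this section, $f_i(x):=x^p$ with $p>1$, and $\ell_i\ge1/K$. We use the formulations $F_i:=x^p/z^{q_i}$ of [11], with lifting exponents $q_i\in[0,p-1]$. With $\delta_i:=p-1-q_i$, we have
$$
G_i(w,z)=w^p(z-z^{1+\delta_i}),\qquad V_i=\frac{\delta_i\,(u_i^{p+1}-\ell_i^{p+1})}{3(p+1)(3+\delta_i)}\asymp\delta_i ,
$$
in agreement with [11]. We number the activities so that $V_1\ge\dots\ge V_n$.

**Theorem 11.** *Let $U:=\max_jjV_j$. Then w.h.p.*
$$
cU-C\ln n\le\ln N\le\ln T_{\rm var}\le C(U+\ln n).
$$
*The upper bound is attained by branching on $z_1,z_2,\dots$ in this order.*

*Proof.* We have $G_i(w,\frac12)\ge cV_i$, so $G_i(w,z)\ge cV_j\langle z\rangle$ for all $i\le j$. Taking $t:=cV_j$, with $c$ small enough that $t\le1$, gives $W\ge cU$. The lower bound follows from Theorem 6.

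For the upper bound, $z-z^{1+\delta}\le\delta z\ln(1/z)$. Also, $z\ln(1/z)\le\xi\ln(e/\xi)$ for both $\xi=z$ and $\xi=1-z$. So $s_i\le A_i\xi_i\ln(e/\xi_i)$, with $A_i:=CV_i$. Maximizing $A_i\xi\ln(e/\xi)-|r_i|\xi$ over $\xi$, we see that the singletons form a block system with
$$
\kappa_i:=|r_i|,\qquad\gamma_i:=A_ie^{-|r_i|/A_i},
$$
where $\gamma_i:=0$ if $V_i=0$. By Lemma 4,
$$
\gamma_i\le CV_i,\qquad\mathbb E\gamma_i\le CV_i^2.\tag{7}
$$

At depth $j\ge1$, we apply Lemma 8(i) with $\beta:=j/(U+1)$. Because $V_i\le U/i$, the terms in the exponent are bounded by a constant. They are independent, and their total mean is at most
$$
\frac{Cj}\beta+C\beta\sum_{i>j}\frac{U^2}{i^2}\le C(U+1).
$$
We conclude by applying Lemma 2 to all $j$. ∎

For example, $\delta_i:=\min\{p-1,\sqrt n/i\}$ gives $\ln N\asymp\sqrt n$ and $V\asymp\sqrt n\ln n$. So the logarithm in the lower bound of Corollary 10 is needed.

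**Corollary 12.** *If all activities have lifting exponent $q$, then $U\asymp n(p-1-q)$. So there are trees of polynomial size w.h.p. if and only if $p-1-q=O(\ln n/n)$. Every fixed $q<p-1$ needs $2^{\Theta(n)}$ leaves w.h.p.*

The last statement covers the naïve relaxation and, for $p>2$, the "naïve perspective relaxation" $q=1$ of [11]. Next, we obtain a guarantee for the selection rule proposed there.

**Corollary 13.** *Suppose that $k$ activities, chosen before the costs are drawn, are switched to the perspective formulation. Let $T^*$ be the value of $T_{\rm var}$ when the $k$ largest excess volumes are chosen, and let $N'$ be the value of $N$ for any other fixed choice. Then w.h.p. $T^*\le(nN')^C$.*

*Proof.* After any choice, the $j$th largest remaining excess volume is at least $V_{k+j}$, with equality for the stated choice. So that choice minimizes $U$, and Theorem 11 applies. ∎

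The root gap depends on the volumes in a different way.

**Proposition 14.** *Let $S:=\sum_iV_i^2$. There is a constant $C_3$ such that, if $S\ge C_3V_1\ln n>0$, then w.h.p. the root gap lies between $cS$ and $CS$.*

*Proof.* Note that $V\ge S/V_1\ge C_3\ln n$ and $S\ge V^2/n\ge1/n$. By (2), the root gap is at most $\Gamma+\sum_i\gamma_i$, with $\gamma_i$ as in (7). By Lemma 2, this is at most $CS$ w.h.p.

For the lower bound, take a small constant $\varepsilon$, and let $J:=\{i:|r_i|\le\varepsilon V_i\}$. By Lemma 4, $\Pr(i\in J)\asymp\varepsilon V_i$. If $C_3$ is large in terms of $\varepsilon$, then w.h.p. $\sum_{i\in J}V_i\ge c\varepsilon S$ and $1+|J|\le C\varepsilon V$. Put $z_i:=1/2$ on $J$, and $z_i:=z_i^\circ$ elsewhere. For small $\varepsilon$, (3) applies and gives
$$
v(\mathbf z)\le L-c\sum_{i\in J}V_i+C\varepsilon^2V^2/n\le\mathrm{OPT}-(c\varepsilon-C\varepsilon^2)S .
$$
Fixing $\varepsilon$ small enough finishes the proof. ∎

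Theorem 11 and Proposition 14 give the following comparison of two models for the same instance. In the second, $C$ is a sufficiently large constant.

| Model | Root gap | Excess volume $V$ | Smallest tree |
|---|---|---|---|
| all $q_i=p-1-n^{-2/3}$ | $\Theta(n^{-1/3})$ | $\Theta(n^{1/3})$ | $\exp(\Theta(n^{1/3}))$ |
| $\lceil C\ln n\rceil$ naïve, the rest perspective | $\Theta(\ln n)$ | $\Theta(\ln n)$ | $n^{O(1)}$ |

The root gap strongly favors the first model. Volume favors the second, which has the much smaller tree.

## 6 Three more formulations for quadratics

In this section, $f_i(x):=x^2$ and $\ell_i\ge1/K$. We enlarge $K$ when this is needed for tameness.

First, we add perspective cuts to the naïve formulation. If the cuts are at the points of a set $P_i\subseteq[\ell_i,u_i]$, then
$$
G_i(w,z)=\min\big\{w^2z(1-z),\ z\operatorname{dist}(w,P_i)^2\big\}.\tag{8}
$$
For equally spaced cuts alone, the excess volume was computed in [12].

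**Corollary 15.** *Suppose that each activity has $k\ge2$ cuts. Then w.h.p. $\ln N\ge cn/k^2-C\ln n$. If the cuts are equally spaced and include both ends, then w.h.p. $\ln T\le C(n/k^2+\ln n)$. So $\Theta(\sqrt{n/\ln n})$ cuts per activity are necessary and sufficient for a tree of polynomial size.*

*Proof.* Half of $[\ell_i,u_i]$ is at distance at least $(u_i-\ell_i)/(4k)$ from $P_i$. There $G_i(w,\frac12)\ge c/k^2$, so $W\ge cn/k^2$ by Lemma 1. With equal spacing, the formulations are tame and $G_i\le C/k^2$, so $W\le Cn/k^2$. Now apply Theorems 6 and 9. ∎

Second, we show that tameness cannot be dropped.

**Proposition 16.** *Let $P_i:=[\ell_i,u_i-n^{-1/3}]$. Then $V\le1$, but w.h.p. $\ln N\ge cn^{1/3}$.*

*Proof.* By (8), $G_i$ vanishes for $w\in P_i$ and is at most $n^{-2/3}$ elsewhere. So $V\le1$.

The proof of Theorem 6 uses $W$ only to bound $\mathbb EM$ from below. We run its first case with $t:=cn^{-2/3}$, for which $\alpha_i(u_i)=1/2$. We have $w_i=u_i$ whenever $\pi_i\in[f_i'(u_i),f_i'(u_i)+1]$, so Lemma 4 gives $\mathbb EM\ge c\varepsilon tn\ge c\varepsilon n^{1/3}$. The rest of that proof is unchanged. ∎

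Third, we show that splits are needed in the first bound of Theorem 9, and that the logarithm is needed in the second. That splits can outperform single variables on constructed integer programs is classical (see the instances of [8]).

**Proposition 17.** *Let $F_i:=\max\{x^2,\ x^2/z-\eta\}$, with $\eta:=(\ln n)/n$. These formulations are tame, and $V=O(\ln n)$. W.h.p., $T=n^{O(1)}$ and $T_{\rm var}=n^{\Theta(\ln n)}$.*

*Proof.* Here $G_i(w,z)=\min\{\eta,w^2z(1-z)\}$, which varies with $w$ by a bounded factor. So the formulations are tame, $V\le Cn\eta$, and Theorem 9 gives both upper bounds.

For the lower bound, let $I:=\{i:0<r_i\le1/(8K^2)\}$. W.h.p. $|I|\ge2h$, where $h:=\lfloor cn\rfloor$. Let $M:=\lfloor h\eta\rfloor$. Take a completed tree that branches on single variables, and a binary string of length $h$ with exactly $M$ ones. Walk down from the root. When the tree branches on $z_i$, follow $z_i=z_i^\circ$ if $i\notin I$, and follow the next bit of the string if $i\in I$. We may assume that no variable is branched on twice along a path.

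Until the string is used up, at least $h$ variables of $I$ are free. Set $h$ of them to $2K^2\eta$, at which value $G_i=\eta$, and set all other free variables as in $\mathbf z^\circ$. Then $\sum_i\xi_i\le M+2K^2h\eta=O(\ln n)$, and (3) gives
$$
v(\mathbf z)\le L+\frac{M+2K^2h\eta}{8K^2}-h\eta+O\Big(\frac{\ln^2n}n\Big)<L .
$$
So the walk meets no leaf before the string is used up. Different strings lead to disjoint subtrees, and hence $T_{\rm var}\ge\binom hM\ge\eta^{-M}=n^{\Omega(\ln n)}$. ∎

## 7 Concluding remarks

For tame formulations of these random instances, the smallest tree has size at most a fixed power of $n$ times the volume ratio. Weak volume gives the exact order of the exponent, up to an additive $O(\log n)$. Three limits on this conclusion deserve mention.

- The formulations are fixed before the costs are seen, which is the natural setting for a measure that ignores the objective. Afterwards, the single cut at $w_i$ makes the sag of activity $i$ vanish at $\boldsymbol\lambda$, and Lemma 8(i) with $\beta=n$ then gives a polynomial tree.
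- Our constants depend on $K$, so we do not distinguish between activities whose excess volumes are within a constant factor. Also, (A3) asks for costs with full support. So the results do not account for the finer effects in the low-variance experiments of [11].
- We count the leaves of smallest trees, and our trees may branch where the current relaxed solution is already integral. The lower bounds apply to every rule for branching on the indicators, but the upper bounds are not claims about a solver's default rule.
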